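# A Short Proof of the Generalization Bound for Learning Problems Reducible to Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suehiro and Takimoto analyze seven learning problems by reducing them to Multiple-Instance Learning (MIL). All of their generalization bounds rest on one theorem about the Rademacher complexity of MIL, whose known proofs pass through the fat-shattering dimension and a combinatorial bound on sup-norm covering numbers. We give a direct proof that needs neither. It consists of random sampling, one inequality for subgradients, and a telescoping sum. The proof covers every instance class and every $p$-norm aggregation. It also replaces the logarithm of the bag size by its square root, and this exponent is optimal.

## 1 Introduction

This paper asks why large bags cost so little in the generalization analysis of MIL. The question is motivated by Suehiro and Takimoto [2022], who express multi-class, multi-label, ranking and several other problems as MIL problems. Each reduction is an identity between two losses. The analytic content lies in their Theorem 3, which bounds the Rademacher complexity on bags by that on instances. They obtain it from Theorem 20 of Sabato and Tishby [2012].

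The existing argument approximates a hypothesis on every instance of every bag. For a general class, this requires converting Rademacher complexity into fat-shattering dimension and then applying a scale-sensitive version of Sauer's lemma.

We avoid such a strong approximation by using the convexity of the bag aggregation. To each hypothesis we attach a weighted combination of subgradients, and we describe this vector by a few instances sampled from it. Two hypotheses with the same description turn out to have nearly the same bag scores in mean square. It remains only to count the descriptions.

Our contributions are the following.

- We prove Theorem 3 of Suehiro and Takimoto [2022] in full generality, using only basic convexity and the maximal inequality for finitely many Rademacher sums.
- The same proof improves the factor $\log(a^2n^2r)$ to $\sqrt{\ln(2nr)}$, where $r$ is the average bag size.
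- We recover all seven reductions and their Rademacher bounds in one statement, which also holds with kernels.

## 2 Preliminaries

A learning problem $(\mathcal H,\ell)$ consists of a nonempty hypothesis class and a loss $\ell(x,y,h)$. We write $\widehat{\mathcal H}$ for the class of functions $\ell(\cdot,\cdot,h)$, $R_{\mathcal D}(h)$ for the expected loss, and $\widehat R_S(h)$ for the average loss on $S=((x_i,y_i))_{i=1}^n$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Definition 1 (Rademacher complexities).** The empirical complexity of a loss class, and the worst-case complexity of a class $\mathcal F$ of real functions on $\mathcal Z$, are

$$
\mathfrak R_S(\widehat{\mathcal H})=\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\ell(x_i,y_i,h),
\qquad
\mathfrak R_m(\mathcal F)=\sup_{z_1,\dots,z_m\in\mathcal Z}\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(z_i).
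$$

**Finite maximal inequality** [Massart, 2000]. If $V\subset\mathbb R^n$ is finite and $\|v\|_2\le\Delta$ for all $v\in V$, then

$$
\mathbb E\max_{v\in V}\langle\sigma,v\rangle\le\Delta\sqrt{2\ln|V|}. \tag{1}
$$

Indeed, by Jensen's inequality and $\cosh t\le e^{t^2/2}$, the left side is at most $\theta^{-1}\ln|V|+\theta\Delta^2/2$ for every $\theta>0$.

**Generalization risk bound** [Mohri et al., 2018, Theorem 3.3]. Let the loss take values in $[0,1]$ and let $S\sim\mathcal D^n$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
R_{\mathcal D}(h)\le\widehat R_S(h)+2\mathfrak R_S(\widehat{\mathcal H})+3\sqrt{\ln(2/\delta)/(2n)}. \tag{2}
$$

## 3 Reduction scheme for ERM

**Definition 2** [Suehiro and Takimoto, 2022]. An *ERM-reduction* from $(\mathcal H,\ell)$ to $(\mathcal H',\ell')$ is a pair of polynomial-time maps, $\alpha$ on labeled examples and $\beta:\mathcal H'\to\mathcal H$, such that $\ell(x,y,\beta(h'))=\ell'(\alpha(x,y),h')$ for all $x,y,h'$.

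Put $S'=(\alpha(x_i,y_i))_{i=1}^n$ and $\mathcal H_\beta=\beta(\mathcal H')$. By definition, $\mathcal H_\beta$ on $S$ and $\mathcal H'$ on $S'$ produce the same set of loss vectors. They therefore have the same optimal empirical risk, and

$$
\mathfrak R_S(\widehat{\mathcal H}_\beta)=\mathfrak R_{S'}(\widehat{\mathcal H}'). \tag{3}
$$

By (2), a risk bound for $\mathcal H_\beta$ follows from any bound on the right side of (3).

## 4 MIL-reduction framework

### 4.1 Problem formulation of MIL

A *bag* is a nonempty finite collection of instances from $\mathcal Z$. Instances and their scores are counted with multiplicity. Let $\mathcal G$ be any nonempty class of real functions on $\mathcal Z$. Let $f_1:\mathbb R\to[0,1]$ be $a$-Lipschitz and $f_2:\mathbb R\to[-1,1]$ be $b$-Lipschitz. For $1\le p<\infty$ and $t_1,\dots,t_q\in[-1,1]$, put

$$
\Psi_p(t_1,\dots,t_q)=\Big(\frac1q\sum_{j=1}^q(t_j+1)^p\Big)^{1/p}-1,
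$$

and let $\Psi_\infty$ be the maximum. The MIL problem $(\mathcal H',\ell')$ has labels $y'\in\{-1,1\}$, and its hypotheses and loss are

$$
h'(x')=\Psi_p\big((f_2(g(z)))_{z\in x'}\big)\quad(g\in\mathcal G),
\qquad
\ell'(x',y',h')=f_1(y'h'(x')).
$$

A problem is *MIL-reducible* if it has an ERM-reduction to a problem of this form. We set $\widehat{\mathcal G}=\{f_2\circ g:g\in\mathcal G\}$ and abbreviate $\mathfrak R_m=\mathfrak R_m(\widehat{\mathcal G})$.

### 4.2 Rademacher complexity bound

**Theorem 1.** For every MIL problem and every sample $S'$ of $n\ge2$ bags with average size $r$,

$$
\mathfrak R_{S'}(\widehat{\mathcal H}')\le 2800\,a\sqrt{\frac{\ln(2nr)}{n}}\;\sum_{j=0}^{\lfloor\log_4n\rfloor}2^j\,\mathfrak R_{4^j}.
$$

The constant has not been optimized. The next two statements follow by evaluating the sum, as shown in Appendix A.

**Corollary 2** (Theorem 3 of Suehiro and Takimoto [2022], strengthened). Let $C,\rho\ge0$, and suppose that $\mathfrak R_m\le C\ln^\rho(m)/\sqrt m$ for all $m\ge m_0$. Then

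$$
\mathfrak R_{S'}(\widehat{\mathcal H}')=O\left(\frac{\sqrt{\ln(2nr)}\;\frac{aC}{\rho+1}\ln^{\rho+1}(a^2n)}{\sqrt n}\right).
$$

The implied constant is absolute once $n$ exceeds a threshold depending only on $a,C,\rho,m_0$.

The original statement has the larger factor $\log(a^2n^2r)$ in place of $\sqrt{\ln(2nr)}$. It writes its hypothesis with the symbol $\mathfrak R_{S'}(\widehat{\mathcal G})$. Since $\widehat{\mathcal G}$ acts on instances rather than bags, we read this as the worst-case instance complexity, which is the hypothesis of the theorem of Sabato and Tishby being applied there.

**Corollary 3.** Let $\mathcal G=\{z\mapsto\langle w,z\rangle:\|w\|\le C_1\}$ in a Hilbert space, and let $\|z\|\le C_2$ on $\mathcal Z$. Then

$$
\mathfrak R_{S'}(\widehat{\mathcal H}')\le2800\,abC_1C_2\,(1+\log_4n)\sqrt{\frac{\ln(2nr)}n}.
$$

### 4.3 Proof of Theorem 1

Let $P$ be the set of instances occurring in $S'$, so that $|P|\le N:=nr$. Let $F\subseteq[-1,1]^P$ be the restriction of $\widehat{\mathcal G}$ to $P$. The score of the $i$-th bag under $u\in F$ is

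$$
\phi_i(u)=\|u+1\|_{L_p(x'_i)}-1,
$$

where the bag carries the uniform probability measure. This formula defines a convex function on all of $\mathbb R^P$ that is $1$-Lipschitz in the sup norm. At each $u$ we may therefore fix a subgradient $\nabla_i(u)$, and $\|\nabla_i(u)\|_1\le1$. The error of linearization at $v$ is

$$
D_i(u,v)=\phi_i(u)-\phi_i(v)-\langle\nabla_i(v),u-v\rangle\ \ge\ 0 .
$$

For $p=\infty$, one can think of $D_i(u,v)$ as the score that $u$ loses by using the top instance of $v$ instead of its own.

We call $A\subseteq F$ an *$\varepsilon$-cell* with center $c\in A$ if, for all $u\in A$,

$$
\frac1n\sum_{i=1}^n(\phi_i(u)-\phi_i(c))^2\le\varepsilon^2
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nD_i(u,c)\le\varepsilon. \tag{4}
$$

**Lemma 1.** If $\varepsilon>0$ and $\varepsilon\ge700\,\mathfrak R_m$, then every $\varepsilon$-cell can be partitioned into at most $(2N)^m$ sets, each of which is an $(\varepsilon/4)$-cell.

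*Proof.* Let $A$ be the cell and $c$ its center. To each $u\in A$ attach the vector $\mu(u)=\frac1n\sum_i\mu_i(u)\in\mathbb R^P$, where

$$
\mu_i(u)=\langle\nabla_i(c),u-c\rangle\,\nabla_i(c)+\big(\varepsilon+D_i(u,c)\big)\,\nabla_i(u).
$$

We have $\|\mu_i(u)\|_1\le|\phi_i(u)-\phi_i(c)|+2D_i(u,c)+\varepsilon$. By (4) and the Cauchy–Schwarz inequality, $\|\mu(u)\|_1\le4\varepsilon$.

*Convexity.* Fix $u,v\in A$ and $i$. Put $s=\langle\nabla_i(c),u-v\rangle$ and $t=\phi_i(u)-\phi_i(v)$. The definition and nonnegativity of $D_i$ give

$$
\langle\nabla_i(u),u-v\rangle\ge t,\qquad
\langle\nabla_i(v),u-v\rangle=t-D_i(u,v),\qquad
D_i(u,c)-D_i(v,c)=t-s.
$$

Hence

$$
\begin{aligned}
\langle\mu_i(u)-\mu_i(v),u-v\rangle
&\ge s^2+\big(\varepsilon+D_i(u,c)\big)t-\big(\varepsilon+D_i(v,c)\big)\big(t-D_i(u,v)\big)\\
&\ge s^2+(t-s)t+\varepsilon D_i(u,v)\\
&\ge\tfrac34t^2+\varepsilon D_i(u,v).
\end{aligned} \tag{5}
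$$

*Sampling.* Consider the seminorm $\|\xi\|_F=\sup_{f,f'\in F}\langle\xi,f-f'\rangle$. Since $\|\mu(u)\|_1\le4\varepsilon$, the vector $\mu(u)$ is the mean of a random vector with values in $\{\pm4\varepsilon e_z:z\in P\}$, where $e_z$ is a coordinate vector. Take independent copies $X_1,\dots,X_m,X'_1,\dots,X'_m$ of this random vector. By Jensen's inequality and symmetry,

$$
\mathbb E\Big\|\frac1m\sum_{l=1}^mX_l-\mu(u)\Big\|_F
\le\frac1m\,\mathbb E\Big\|\sum_l\sigma_l(X_l-X'_l)\Big\|_F
\le\frac2m\,\mathbb E\Big\|\sum_l\sigma_lX_l\Big\|_F
\le16\,\varepsilon\,\mathfrak R_m .
$$

For the last step, condition on the $X_l$ and absorb their signs into the $\sigma_l$. The suprema over $f$ and over $f'$ then each have expectation at most $4\varepsilon m\mathfrak R_m$.

Assign to each $u\in A$ one outcome $(X_1,\dots,X_m)$ whose error is at most $16\varepsilon\mathfrak R_m$. Partition $A$ according to this outcome, which gives at most $(2N)^m$ parts. If $u$ and $v$ lie in the same part, averaging (5) over $i$ yields

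$$
\frac3{4n}\sum_i(\phi_i(u)-\phi_i(v))^2+\frac\varepsilon n\sum_iD_i(u,v)
\le\|\mu(u)-\mu(v)\|_F
\le32\,\varepsilon\,\mathfrak R_m
\le\frac3{64}\varepsilon^2 .
$$

Both terms on the left are nonnegative. Thus each part is an $(\varepsilon/4)$-cell, with any of its members as center. ∎

*Proof of Theorem 1.* Let $J=\lfloor\log_4n\rfloor$ and define

$$
\varepsilon_0=700\,\mathfrak R_1,\qquad \varepsilon_j=\varepsilon_{j-1}/4+700\,\mathfrak R_{4^j}\quad(1\le j\le J). \tag{6}
$$

Any $u,v\in F$ satisfy $\|u-v\|_\infty\le2\mathfrak R_1$, and so $D_i(u,v)\le4\mathfrak R_1$. If $\mathfrak R_1=0$, then $F$ is a single point and the complexity is zero. Otherwise every $\varepsilon_j$ is positive, and $F$ itself is an $\varepsilon_0$-cell.

Apply Lemma 1 repeatedly, using $m=4^j$ on each cell of level $j$. This produces nested partitions of $F$ into $\varepsilon_j$-cells for $0\le j\le J$. The number of cells of level $j+1$ is at most

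$$
(2N)^{1+4+\dots+4^j}\le(2N)^{2\cdot4^j}.
$$

Let $c_j(u)$ be the center of the level-$j$ cell containing $u$, and let $L(u)=(f_1(y'_i\phi_i(u)))_{i=1}^n$ be the loss vector of $u$. Write

$$
L(u)=L(c_0(u))+\sum_{j=0}^{J-1}\big[L(c_{j+1}(u))-L(c_j(u))\big]+\big[L(u)-L(c_J(u))\big].
$$

We apply $\frac1n\mathbb E\sup_u\langle\sigma,\cdot\rangle$ to each term. The first term does not depend on $u$ and contributes zero.

The $j$-th increment is determined by the level-$(j+1)$ cell of $u$. Its Euclidean norm is at most $a\varepsilon_j\sqrt n$ by (4), because $c_{j+1}(u)$ belongs to the cell centered at $c_j(u)$. By (1), it contributes at most $2a\,2^j\varepsilon_j\sqrt{\ln(2N)/n}$.

By (4) and the Cauchy–Schwarz inequality, the last term contributes at most $a\varepsilon_J\le2a\,2^J\varepsilon_J/\sqrt n$. Since $\ln(2N)\ge1$, we obtain

$$
\mathfrak R_{S'}(\widehat{\mathcal H}')\le2a\,M\sqrt{\frac{\ln(2N)}n},
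\qquad\text{where } M=\sum_{j=0}^J2^j\varepsilon_j .
$$

Finally, (6) gives $M\le M/2+700\sum_{j=0}^J2^j\mathfrak R_{4^j}$, and the theorem follows. ∎

## 5 MIL-reducible examples

**Problem setting.** Hypotheses are identified with weight vectors $w$ satisfying $\|w\|\le C_1$, and all feature vectors have norm at most $C_2$. The function $\Gamma:\mathbb R\to[0,1]$ is $\lambda$-Lipschitz.

When there are $k$ classes, labels or tasks, we write $w=(w_1,\dots,w_k)$, and $\eta_{x,j}$ denotes the vector with $x$ in block $j$ and zeros elsewhere. In ranking, $x$ is a set of at least two items, $v^*\in x$ is the selected item, and $k$ is the average size of the sets in the sample. The sign $\gamma\in\{-1,1\}$ records the kind of label or feedback. The table lists the seven losses considered by Suehiro and Takimoto [2022], with their bags written in block notation.

| Problem | Loss | Bag $x'$ | Form |
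|---|---|---|---|
| Multi-class | $\Gamma(-\max_{j\ne y}\langle w_j-w_y,x\rangle)$ | $(\eta_{x,j}-\eta_{x,y})_{j\ne y}$ | A, $y'=-1$ |
| Complementary labels | $\Gamma(\gamma\max_{j\ne y}\langle w_j-w_y,x\rangle)$ | $(\eta_{x,j}-\eta_{x,y})_{j\ne y}$ | A, $y'=\gamma$ |
| Multi-label | $\frac1k\sum_j\Gamma(-y^j\langle w_j,x\rangle)$ | $(-y^j\eta_{x,j})_{j\le k}$ | B, $p=1$ |
| Multi-task | $\frac1k\sum_j\Gamma(-y^j\langle w_j,x^j\rangle)$ | $(-y^j\eta_{x^j,j})_{j\le k}$ | B, $p=1$ |
| Perfectionistic multi-label | $\max_j\Gamma(-y^j\langle w_j,x\rangle)$ | $(-y^j\eta_{x,j})_{j\le k}$ | B, $p=\infty$ |
| Top-1 ranking | $\Gamma(-\max_{v\ne v^*}\langle w,v-v^*\rangle)$ | $(v-v^*)_{v\in x\setminus\{v^*\}}$ | A, $y'=-1$ |
| Top-1 with negative feedback | $\Gamma(-\gamma\max_{v\ne v^*}\langle w,v-v^*\rangle)$ | $(v-v^*)_{v\in x\setminus\{v^*\}}$ | A, $y'=-\gamma$ |

**Theorem 4.** All seven problems are MIL-reducible. For each of them and every sample $S$ of size $n\ge2$,

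$$
\mathfrak R_S(\widehat{\mathcal H})\le5600\,\lambda C_1C_2\,(1+\log_4n)\sqrt{\frac{\ln(2nk)}n}.
$$

*Proof.* Let $\mathcal G$ be the linear class, let $\alpha$ produce the bag in the table with its label $y'$, and let $\beta$ keep the weight vector. Every instance has norm at most $2C_2$, so $|\langle w,z\rangle|\le\kappa:=2C_1C_2$.

A loss of form A equals $\Gamma(y'\max_{z\in x'}\langle w,z\rangle)$. This is the MIL loss with $p=\infty$, $f_1(t)=\Gamma(\kappa t)$, and $f_2(t)$ equal to $t/\kappa$ clipped to $[-1,1]$.

A loss of form B equals $\Psi_p((\Gamma(\langle w,z\rangle))_{z\in x'})$. This is the MIL loss with $y'=-1$, $f_2=\Gamma$, and $f_1(t)$ equal to $-t$ clipped to $[0,1]$.

The clipping changes none of the values that occur. In both cases $ab=\lambda$ and $r\le k$, so (3) and Corollary 3 give the bound. ∎

Substituting into (2) gives the generalization risk bound for each problem.

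## 6 Kernelized extension

Corollary 3 and the proof of Theorem 4 hold in any Hilbert space. Hence the same bounds apply when each feature vector $x$ is replaced by its image under the feature map of a kernel $K$ with $K(x,x)\le C_2^2$.

## 7 Discussion

### 7.1 Related work

**MIL and the reductions.** The reduction scheme and the seven reductions are due to Suehiro and Takimoto [2022]. The polylogarithmic dependence on bag size for general classes is due to Sabato and Tishby [2012].

**Earlier proofs.** The known route follows Srebro et al. [2010], and Foster and Rakhlin [2019] present it concisely. It combines three results: Dudley's entropy integral, a bound on sup-norm covering numbers by the fat-shattering dimension, and a bound on that dimension by Rademacher complexity. The difficulty lies in the second result, which these papers import. It is available from Alon et al. [1997], from Rudelson and Vershynin [2006], or, through partial concept classes, from Aiyer et al. [2026]. Their entropy bounds carry the logarithm of the number of points to the power $2$, $1+\tau$ for any fixed $\tau>0$, and $2$, respectively; see Table 1 of Alon et al. [2026].

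Our proof keeps the chaining step and replaces the other two results by Lemma 1. No function values are discretized, and no shattered sets are counted.

**Linear classes.** For linear hypotheses, the sup-norm covering bound of Zhang [2002] already avoids fat-shattering and has a single logarithm. Lei et al. [2019] use it for multi-class learning. That argument relies on the geometry of the weight ball and does not give Corollary 2 for an arbitrary class.

**Sources of the ideas.** The sampling step is Maurey's empirical method [Pisier, 1981], and the telescoping sum is chaining [Dudley, 1967]. Grouping points by approximations of associated linear functionals is familiar from work on entropy duality [Bourgain et al., 1989; Artstein et al., 2004]. Carmon et al. [2023] split a convex loss into a linear part and a nonnegative Bregman remainder to analyze ERM. The ingredient we have not seen elsewhere is the vector $\mu(u)$ together with inequality (5), which shrinks both quantities in (4) at once.

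### 7.2 Dependence on the bag size

The exponent $1/2$ of $\ln(2nr)$ cannot be lowered. We use an example in the spirit of Theorem 7 of Sabato and Tishby [2012]. Take orthonormal instances $e_\tau$ indexed by $\tau\in\{-1,1\}^n$, and the linear class with $C_1=1$. Let $p=\infty$, and let $f_1$ and $f_2$ be the identity clipped to their ranges. Give the bag $x'_i=\{e_\tau:\tau_i=1\}$ the label $1$.

The weight vector $w=e_\sigma$ has loss $1$ on bag $i$ if $\sigma_i=1$, and loss $0$ otherwise. Thus $\mathfrak R_{S'}(\widehat{\mathcal H}')\ge1/2$, while $\ln(2nr)\le2n$. With any smaller exponent, the bound of Corollary 3 would tend to zero.

### 7.3 Conclusion and future work

The generalization theory of MIL-reducible problems follows from sampling the subgradients of the bag scores. The proof uses only that these scores are convex and $1$-Lipschitz in the sup norm, which holds for every MIL problem of Suehiro and Takimoto. Sabato and Tishby also allow nonconvex Lipschitz aggregations, and our argument does not address those. The optimization results of Suehiro and Takimoto are independent of the complexity bound, and we have not revisited them. We leave open how far the factor $1+\log_4n$ in Corollary 3 can be reduced.

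## Appendix A. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Since $\mathfrak R_m\le1$, the terms of Theorem 1 with $4^j<m_0$ sum to at most $2\sqrt{m_0}$. Every other term is at most $C(j\ln4)^\rho$. Bounding the last term separately and comparing the rest with an integral gives

$$
\sum_{j=0}^{\lfloor\log_4n\rfloor}2^j\mathfrak R_{4^j}\le2\sqrt{m_0}+C\ln^\rho n+\frac C{\rho+1}\ln^{\rho+1}n .
$$

If $a,C>0$, the right side is at most $\frac{2C}{\rho+1}\ln^{\rho+1}(a^2n)$ once $n$ is large in terms of $a,C,\rho,m_0$. This proves the claim. Once $a^2n\ge2$, we also have $\sqrt{\ln(2nr)}\le\ln(a^2n^2r)$, which gives the original form of the bound.

If $a=0$, the loss is constant. If $C=0$, taking $z_1=\dots=z_m$ in Definition 1 shows that $\widehat{\mathcal G}$ has a single element. In both cases the complexity is zero. ∎

*Proof of Corollary 3.* The scalar contraction lemma states that composition with a $b$-Lipschitz function multiplies empirical Rademacher complexity by at most $b$ [Mohri et al., 2018, Lemma 5.7]. Also,

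$$
\mathbb E\sup_{\|w\|\le C_1}\sum_{i=1}^m\sigma_i\langle w,z_i\rangle
=C_1\,\mathbb E\Big\|\sum_{i=1}^m\sigma_iz_i\Big\|
\le C_1C_2\sqrt m .
$$

Hence every term of the sum in Theorem 1 is at most $bC_1C_2$. ∎
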